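# The Complexity of Team-Size Satisfiability for Shallow Formulas in Propositional Dependence Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem m-SAT of Mahmood and Meier asks whether a formula of propositional dependence logic has a satisfying team of size $m$, with $m$ in unary. They list it as fixed-parameter tractable under formula-depth, by an argument that needs atoms of bounded size. We show that this restriction cannot be dropped unless EE = NEE, that is, unless deterministic and nondeterministic double exponential time coincide. If they differ, then m-SAT is neither in P nor NP-hard at every sufficiently large constant depth, even for conjunctions of dependence atoms. On the other hand, m-SAT parameterised by depth is in FPT if E = NE, and it is not W[1]-hard unless FPT = W[1]. We identify a collapse that is equivalent to polynomial-time solvability at every fixed depth. Finally, we locate the onset of NP-hardness up to an additive constant. On inputs of length $n$, the problem is NP-complete at depth $\log\log n+O(1)$, and under the Exponential Time Hypothesis it is not NP-hard at depth $\log\log n-\omega(1)$.

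**Keywords:** Propositional Dependence Logic · Parameterised Complexity · Satisfiability · Intermediate Problems

## 1 Introduction

Väänänen's dependence logic [21] evaluates formulas on sets of assignments, called *teams*. A team can be read as a database table, and the atom $\mathsf{dep}(X;Y)$ then says that the columns $X$ determine the columns $Y$. We work with the propositional version PDL [22]. Its model checking problem (MC) and its satisfiability problem (SAT) are NP-complete [5, 13].

Dependence atoms play no role in SAT, because a team with one row satisfies all of them. They do matter in the variant m-SAT of Mahmood and Meier [14], which asks for a team with $m$ rows. Write $M(\Phi)$ for the largest size of a team that satisfies $\Phi$.

**Example 1.** The *pentagon* is the formula $\bigwedge_{i=1}^5\mathsf{dep}(\{x_{i-1},x_{i+1}\};x_i)$, with indices modulo 5. It is known from guessing games [20, 3] that its largest team has five rows.

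The five cyclic shifts of $10100$ form such a team, since in each of them $x_i=1$ exactly if both neighbours are $0$. For the upper bound, put the uniform distribution on a satisfying team $T$ and let $H$ denote entropy. Each of $x_1x_2x_3x_4$ and $x_2x_3x_5$ determines the whole row. Hence submodularity gives
$$4\ge H(x_1x_2x_3)+H(x_2x_3x_4)\ge \log|T|+H(x_2x_3)\ge 2\log|T|-1,$$
so $|T|\le 2^{5/2}<6$.

Mahmood and Meier study MC, SAT and m-SAT under eight parameters. Every case they settle is classified as FPT or paraNP-complete, and for formula-depth all three problems are listed as FPT [14, Thms. 18, 24, 25]. The reason given is that a binary tree of bounded depth has bounded size [14, Lemma 10].

However, a leaf of the syntax tree can be an atom with any number of variables, so this argument covers only atoms of bounded size. For SAT the conclusion survives without that restriction. For MC it fails unless P = NP, by a theorem of Kontinen [11]. The case of m-SAT is the subject of this paper. Under the assumptions in Table 1, it lies on neither side of the dichotomy.

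**Applications.** Fix a list of functional dependencies and let the bit widths of the columns vary. Then $M(\Phi)$ is the largest number of records that the schema admits. Our lower bounds at constant depth concern exactly this quantity.

| Formula-depth | m-SAT is | Assumption | Theorem |
|---|---|---|---|
| parameter, together with dep-arity | in FPT | none | 9 |
| parameter | in FPT | E = NE | 10 |
| parameter | not W[1]-hard | FPT ≠ W[1] | 11 |
| parameter | not in FPT | EE ≠ NEE | 19 |
| a large enough constant | neither in P nor NP-hard | EE ≠ NEE | 19 |
| $\log\log n-\omega(1)$ | not NP-hard | ETH | 11 |
| $\log\log n+O(1)$ | NP-complete | none | 13 |

*Table 1. Overview of the results. Here $n$ is the input length.*

**Contributions.** The main technical result is Theorem 18. It shows that the maximum team sizes of conjunctions of constantly many atoms encode arbitrary nondeterministic exponential-time maximisation problems. The input of such a problem is carried solely by the numbers of variables in the atoms.

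This gives the intermediate status in Table 1 and an exact condition for tractability at every fixed depth (Theorem 20). It also gives an unconditional lower bound when $m$ is written in binary (Theorem 19). Moreover, under the Exponential Time Hypothesis (ETH), any fpt-algorithm would need a triple exponential dependence on the depth (Theorem 13).

**Related work.** Mahmood and Virtema [15] carry the classification of MC and SAT over to inclusion and independence logic, using the same bound of size in terms of depth. Meier and Reinbold [18] enumerate the satisfying teams of split-free formulas.

The closest techniques come from network coding. Li [12] simulates Boolean circuits by functional dependencies. He proves that it is undecidable whether a network with some fixed alphabet sizes is solvable for some size of the remaining alphabet. Makowski [16] adapts a related construction of Li to conditional independence over bounded domains. In both reductions the number of constraints grows with the instance. Lemma 12 reuses Li's XOR checker and tristate buffer. It adds a way to impose any relation on $k$ bits with $O(k)$ dependencies, where Li uses one for each forbidden assignment.

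Lemma 14 is a version, for quotients, of the fact that the non-Fano configuration needs an alphabet of odd size [17, 4]. We use it to switch a dependency on and off with a single bit. Theorem 11 uses Berman's pruning argument [1]; see Cesati and Fellows [2] for sparse parameterised problems. Lower bounds for inputs that consist essentially of a domain size also occur in probabilistic inference, through first-order spectra [10].

**Organisation of the article.** Section 2 fixes notation and shows that shallow instances have short descriptions. Section 3 treats model checking and bounded arity. Section 4 contains the main results, and Section 5 concludes. Proofs of statements marked $(\star)$ are in the appendix.

## 2 Preliminaries

Logarithms have base 2, and $[k]=\{1,\dots,k\}$.

### 2.1 Parameterised and Classical Complexity

For FPT, W[1] and paraNP see Flum and Grohe [7]. Hardness refers to polynomial-time or fpt many-one reductions. A problem is hard *on* a class of instances if the reductions produce only instances of that class.

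The classes E and NE are deterministic and nondeterministic time $2^{O(n)}$. The classes EE and NEE are deterministic and nondeterministic time $2^{O(2^n)}$. By padding,
$$\mathrm P=\mathrm{NP}\ \Longrightarrow\ \mathrm E=\mathrm{NE}\ \Longrightarrow\ \mathrm{EE}=\mathrm{NEE}.$$
We identify a word $x$ with the integer whose binary expansion is $1x$. Then EE and NEE consist of the sets of positive integers that are accepted in time $2^{O(n)}$ on the integer $n$.

ETH states that, for some $\varepsilon>0$, 3SAT with $N$ variables cannot be solved in time $O(2^{\varepsilon N})$. It implies that 3-colourability of graphs with $N$ vertices cannot be decided in time $2^{o(N)}$ [9].

**Proposition 2 (Fagin [6]).** *Let $\mathcal C$ be an isomorphism-closed class of finite structures over a fixed non-empty relational vocabulary. If $\mathcal C$ is in NP, then it is the class of reducts of the finite models of a relational first-order sentence.*

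### 2.2 Propositional Dependence Logic

Formulas are built with binary $\wedge$ and $\vee$ from the *leaves* $\top$, $\bot$, $x$, $\neg x$, $\mathsf{dep}(X;Y)$ and $\neg\mathsf{dep}(X;Y)$. Here $X$ and $Y$ are finite sets of variables. A team for $\Phi$ is a set of assignments, or *rows*, to the variables of $\Phi$.

**Definition 3 (Team semantics).** A team satisfies a literal if all its rows do. It satisfies $\mathsf{dep}(X;Y)$ if any two rows that agree on $X$ agree on $Y$. It satisfies $\varphi\wedge\psi$ if it satisfies both conjuncts. It satisfies $\varphi\vee\psi$ if it is the union of a team satisfying $\varphi$ and a team satisfying $\psi$. Every team satisfies $\top$, and only the empty team satisfies $\bot$ or $\neg\mathsf{dep}(X;Y)$.

An instance of m-SAT is a pair $(\Phi,1^m)$ with $m\ge2$. Satisfaction passes to subteams, so the question is whether $M(\Phi)\ge m$. The problem is in NP because MC is.

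### 2.3 Representation of Inputs as Schemes

We write our reductions in a richer language and then compile it into atoms.

**Definition 4 (Scheme).** A *scheme* has finitely many *attributes*. Each has a *width* $w\ge1$ and takes values in $\{0,1\}^w$. Some attributes of width 1 are declared to be *bits*, and a set $K$ of attributes is the *key*. There are three kinds of constraints on a table.

- A *dependency* $X\to Y$, for sets of attributes $X$ and $Y$, requires that rows agreeing on $X$ agree on $Y$. The dependency from $K$ to all attributes is always present.
- A *Boolean constraint* is a propositional formula over the bits that every row must satisfy.
- A *guarded dependency* $[g]\,X\to Y$, for a propositional formula $g$ over the bits, requires $X\to Y$ among the rows that satisfy $g$.

A *solution* is a table that satisfies all constraints and in which $K$ takes all possible values. A scheme is *plain* if it has only constraints of the first kind.

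Replacing each attribute of width $w$ by $w$ variables turns a set $\Sigma$ of dependencies into a conjunction of $|\Sigma|$ atoms. We write $M(\Sigma)$ for its maximum team size. A plain scheme whose key has total width $w$ has a solution if and only if $M(\Sigma)\ge 2^w$.

**Definition 5 (Simulation).** Let $\Sigma'$ have the attributes of $\Sigma$ and some new ones, and let its key consist of the key of $\Sigma$ and some of the new attributes. Then $\Sigma'$ *simulates* $\Sigma$ if the following hold.

1. Every solution of $\Sigma$ is the restriction of a solution of $\Sigma'$.
2. The restriction of every solution of $\Sigma'$ becomes a solution of $\Sigma$ after complementing some bit columns.

Simulation is transitive. Whenever we extend a scheme, we keep the dependency from the old key to the old attributes.

### 2.4 Considered Parameterisations

As in [14], *formula-depth* is the depth of the syntax tree, and *dep-arity* is the largest $|X|$ in an atom $\mathsf{dep}(X;Y)$. A formula of depth $d$ has at most $2^d$ leaves. This does not bound its length, but it does bound the information in an instance.

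Associate two sets with every leaf. These are $X$ and $Y$ for a possibly negated atom, $\{x\}$ and $\emptyset$ for a literal over $x$, and two empty sets for a constant. A *block* is a maximal set of variables that belong to exactly the same of these sets. With $a$ leaves there are at most $4^a$ possible blocks, and the variable of a literal forms a block on its own.

The *shape* of a formula is its syntax tree, labelled with the connectives and the kinds of the leaves. The shape and the block sizes determine the formula up to renaming of variables.

**Lemma 6.** *Let $(\Phi,1^m)$ be an instance of m-SAT with $a$ leaves.*

1. *Shrinking every block with more than $\mu=\lceil\log m\rceil$ variables to $\mu$ variables preserves the answer.*
2. *In polynomial time one can compute a word of length $O(16^a+\log m)$, the* code *of the instance, which belongs to a fixed language in NE if and only if the answer is yes.*

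*Proof.* A team of size $m$ takes at most $2^\mu$ values on each block. So the values of a long block can be recoded injectively with $\mu$ variables. Conversely, short values can be padded with zeros. Both operations preserve which rows agree on which blocks, and they preserve the values of all literals. By induction they preserve which subteams satisfy which subformulas. This proves the first claim.

The code lists the shape, the $4^a$ block sizes after shrinking, and $m$ in binary. Its length $L$ is $O(4^a\log(\mu+1)+\mu)$, and
$$4^a\log(\mu+1)\le16^a+\log^2(\mu+1)=O(16^a+\mu).$$
The instance that it describes can be written down in time $2^{O(L)}$, and m-SAT is in NP. ∎

## 3 Model Checking under Formula-Depth

For SAT, large atoms are harmless. A formula of depth $d$ has fewer than $2^d$ disjunctions, and SAT is in FPT under their number [14, Thm. 23]. For MC, the answer follows from a known result.

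**Proposition 7 (Kontinen [11]).** *It is NP-complete to decide whether a team over an arbitrary finite domain satisfies $\mathsf{dep}(x;y)\vee\mathsf{dep}(z;v)\vee\mathsf{dep}(z;v)$.*

Encoding the four columns in binary gives a PDL-formula of depth 2.

**Corollary 8.** *MC parameterised by formula-depth is paraNP-complete.*

To recover tractability it suffices to bound the left-hand sides of the atoms. The right-hand sides may remain unbounded.

**Theorem 9 $(\star)$.** *MC and m-SAT parameterised by formula-depth + dep-arity are in FPT.*

## 4 Satisfiability with a Given Team Size

In Corollary 8 the hard instance is stored in the team. An instance of m-SAT contains no team, and by Lemma 6 a shallow formula stores very little.

### 4.1 Limits on Hardness

**Theorem 10.** *If E = NE, then m-SAT on inputs of length $n$ and depth $d$ can be solved in time $2^{2^{2^{d+O(1)}}}\cdot n^{O(1)}$.*

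*Proof.* Compute the code and decide it in time $2^{O(16^a+\log m)}$, where $a\le2^d$. ∎

**Theorem 11.**

1. *If m-SAT parameterised by formula-depth is W[1]-hard, then FPT = W[1].*
2. *If m-SAT is NP-hard on formulas of some bounded depth, then P = NP.*
3. *If m-SAT is NP-hard on instances of length $n$ and depth at most $\log\log n-\delta(n)$, for some $\delta(n)\to\infty$, then ETH fails.*

*Proof.* For the first claim, let $(G,k)$ be an instance of Clique. Whether a given sequence of at most $k$ vertices extends to a $k$-clique is a problem in W[1]. Reduce it to m-SAT and take the code. This labels each sequence, in fpt-time, with a word of length $g(k)+O(\log|G|)$ for a computable $g$. The label determines whether the sequence extends.

Start with the empty sequence. In each of $k$ rounds, extend all retained sequences by one vertex in all possible ways, and retain one sequence for each label. If an extendable sequence is retained in one round, then one is retained in the next. At the end, test whether some retained sequence is a clique. There are at most $2^{g(k)+1}|G|^{O(1)}$ labels, so Clique is in FPT.

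For the other claims, apply the same procedure to assignments to initial segments of the $N$ variables of a 3CNF. The labels have length $O(\log N)$ in the second case. In the third case $16^a\le n^{4/2^{\delta(n)}}$ and $n\le N^{O(1)}$, so they have length $N^{o(1)}$. Thus 3SAT is solved in polynomial time or in time $2^{N^{o(1)}}$, respectively. ∎

### 4.2 The Depth at Which NP-Hardness Begins

Theorem 11(3) is optimal, because few atoms can express an arbitrary Boolean constraint. The idea is to give each literal a channel that transmits a fresh key bit exactly when the literal is true. Each permitted assignment gets a variable that must be determined by each of the channels of its literals. One atom per literal imposes this on all these variables at once. A last atom demands that one of them reveals the key bit.

**Lemma 12 $(\star)$.** *Let $\Sigma$ be a scheme with $k\ge1$ bits, $f$ dependencies and no guarded dependencies. Then $\Sigma$ is simulated by a plain scheme with $f+O(k)$ dependencies. This scheme has $O(2^k)$ new attributes, all of width 1, and five of them belong to the key. It is computable in time polynomial in $2^k$ and the size of $\Sigma$.*

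**Theorem 13.** *There is a constant $\gamma$ such that the following hold, already for conjunctions of dependence atoms.*

1. *m-SAT is NP-complete on instances of length $n$ and depth at most $\log\log n+\gamma$.*
2. *Under ETH, m-SAT on inputs of length $n$ and depth $d$ cannot be solved in time $2^{2^{2^{d-\gamma}}}\cdot n^{O(1)}$.*

*Proof.* We reduce from 3-colourability, using two copies of one function as in [19]. Add isolated vertices, at most doubling the graph, so that the vertex set is $\{0,1\}^\nu$ with $\nu\ge1$.

The key consists of two tuples $\bar x,\bar x'$ of $\nu$ bits each. There are two further pairs of bits $\bar c,\bar c'$, with dependencies $\bar x\to\bar c$ and $\bar x'\to\bar c'$. The Boolean constraint requires that

- $\bar c\ne00$,
- $\bar c=\bar c'$ whenever $\bar x=\bar x'$, and
- $\bar c\ne\bar c'$ whenever $\bar x$ and $\bar x'$ are adjacent.

In a solution, $\bar c$ and $\bar c'$ are given by the same function, and this function is a proper 3-colouring. Conversely, every proper 3-colouring gives a solution.

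Lemma 12 with $k=2\nu+4$ produces, in polynomial time, an equivalent instance with $O(\nu)$ atoms and $m=2^{2\nu+5}$. A balanced bracketing has depth $d\le\log\nu+\gamma-1$ for a constant $\gamma$. Since $n\ge m\ge 2^\nu$, the first claim follows. The second follows from $2^{2^{d-\gamma}}\le2^{\nu/2}$. ∎

### 4.3 Constant Depth

With constantly many atoms, Lemma 12 can handle only constantly many bits. These bits must control attributes of unbounded width. We achieve this with a parity obstruction that one extra bit can remove.

Let $\Gamma_w$ have the attributes $A_1,A_2,A_3,U_1,U_2,U_3,P_1,P_2,P_3,S,Q$, all of width $w$. Its dependencies, for all $\{i,j,l\}=\{1,2,3\}$, are
$$A_1A_2A_3\to Q,\qquad A_jA_lQ\to A_i,\qquad Q\to S,\qquad A_i\to U_i,$$
$$U_jU_l\to P_i,\qquad U_iP_i\to S,\qquad U_iS\to P_i,\qquad U_jU_lS\to U_i.$$
We abbreviate $\bar A=A_1A_2A_3$ and $\bar P=P_1P_2P_3$. Note that $\bar A$ determines all attributes.

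For $L\le 2^w$, let $T_L$ be the table in which $\bar A$ ranges over $\mathbb Z_L^3$ and
$$U_i=A_i,\qquad P_i=A_j+A_l,\qquad S=Q=A_1+A_2+A_3 .$$
It satisfies $\Gamma_w$, and $P_2+P_3-P_1=2U_1$. So $\bar P$ determines $U_1$ if $L$ is odd. If $L=2^w$, then $\bar P$ together with the most significant bit of $A_1$ determines $U_1$.

**Lemma 14.** *Suppose that a table satisfies $\Gamma_w$ and $\bar P\to U_1$, and that $\bar A$ takes all $2^{3w}$ values. Then $U_1$ is constant.*

*Proof.* Let $V_i$ and $V$ be the sets of values taken by $U_i$ and $S$. As $U_i$ is a function of $A_i$, the triple $U_1U_2U_3$ takes all values in $V_1\times V_2\times V_3$. The attribute $S$ is a function $s$ of this triple.

The attribute $Q$ is a function of $\bar A$ that is injective, hence bijective, in each argument. If one $A_i$ varies while the other two are fixed, then $Q$ takes all its values, and hence so does $S$. Together with $U_jU_lS\to U_i$, this shows that $s$ is a bijection $V_i\to V$ in each argument. It remains to prove $|V|=1$.

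*$|V|$ divides $2^w$.* Fix $x\in V_1$. Fix also values of $A_2$ and $A_3$, and let $y$ and $z$ be the resulting values of $U_2$ and $U_3$. The bijection $A_1\mapsto Q$ maps the values of $A_1$ with $U_1=x$ onto the values of $Q$ with $S=s(x,y,z)$. As $y$ varies, $s(x,y,z)$ runs through $V$. So all fibres of the map $Q\mapsto S$ have the same size.

*$|V|$ is odd.* Choose a base triple and call its $s$-value $0$. Identify each $V_i$ with $V$ by varying the $i$-th entry of the base triple and applying $s$. Then
$$s(x,0,0)=s(0,x,0)=s(0,0,x)=x.$$
If two triples have the same $i$-th entry and the same $s$-value, then they have the same $P_i$. Since $P_i$ depends only on the other two entries, their $s$-values stay equal when the common entry is changed in both. Applying this three times gives
$$s(x,y,0)=s(x,0,y)=s(0,x,y)=s(y,x,0).$$
Call this value $x\circ y$. The table of $\circ$ is a symmetric Latin square.

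If $x\circ x=y\circ y$, the same observation shows that the triples $(x,x,x)$ and $(y,y,y)$ agree on $P_3$, $P_2$ and $P_1$. Then $x=y$. So the symbol $0$ occurs exactly once on the diagonal. By symmetry it occurs an even number of times elsewhere. It occurs $|V|$ times in total, so $|V|$ is odd. ∎

**Lemma 15.** *A scheme with a guarded dependency $[g]\,X\to Y$ is simulated by a scheme with one guarded dependency fewer. The new scheme has $O(1)$ additional constraints and $O(1)$ additional attributes. Each new attribute is a bit or has the total width $w$ of $Y$.*

*Proof.* By adding a bit and a Boolean constraint, we may assume that $g$ is a bit. Add fresh copies of the attributes of $\Gamma_w$, with $\bar A$ in the key. Add also a bit $t$ and an attribute $W$ of width $w$. Replace the guarded dependency by the following constraints:

- the dependencies of $\Gamma_w$, each with $g$ added on the left;
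- $g\,t\,\bar P\to U_1$ and the Boolean constraint $\neg(g\wedge t)$;
- $YA_1\to W$, $\ YW\to A_1$ and $g\,X\,W\,U_1\to Y$.

Take a solution of the old scheme and read the values of $Y$ as elements of $\mathbb Z_{2^w}$. Extend each row by every value of $\bar A$, and put $W=Y+A_1$ and $Q=A_1+A_2+A_3$. If $g=0$, fill in $U_i$, $P_i$ and $S$ as in $T_{2^w}$, and let $t$ be the most significant bit of $A_1$. If $g=1$, set $U_i$, $P_i$, $S$ and $t$ to $0$. All constraints hold. For the last one, note that $Y=W-U_1$ if $g=0$, while $X$ determines $Y$ if $g=1$.

Conversely, take a solution of the new scheme that has rows with $g=1$. On these rows $t=0$ and $\bar A$ takes all values. By Lemma 14, $U_1$ is constant on them. Consider two rows of the restriction that have $g=1$ and agree on $X$. For fixed $Y$ the map $A_1\mapsto W$ is a bijection, so each of the two rows has an extension with $W=0$. These extensions agree on $g\,X\,W\,U_1$, and hence on $Y$. ∎

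Next we give schemes an objective. Distinguish a key bit $\mathit{in}$ and a bit $\mathit{out}$, and let $K_0=K\setminus\{\mathit{in}\}$. In a solution, a value of $K_0$ is *live* if its two rows differ on $\mathit{out}$. The *score* of the solution is the fraction of values of $K_0$ that are live.

Adding key attributes and complementing columns do not change scores. Hence a simulating scheme has the same maximum score as the original.

For a tuple $\mathbf n=(n_1,\dots,n_r)$ of positive integers, let $\|\mathbf n\|=n_1+\dots+n_r$. For fixed $r$, call a function $F$ from such tuples to $\mathbb N$ a *maximisation function* if $F(\mathbf n)\le2^{O(\|\mathbf n\|)}$ and the relation $v\le F(\mathbf n)$ is accepted nondeterministically in time $2^{O(\|\mathbf n\|)}$.

Guarded dependencies can route any choice of key attributes to the arguments of a relation. This allows a scheme to evaluate a first-order sentence, and Proposition 2 then gives the following.

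**Lemma 16 $(\star)$.** *For every maximisation function $F$ there are an integer $\eta\ge1$ and solvable schemes $\Sigma_{\mathbf n}$ with maximum score $F(\mathbf n)/2^{\eta\|\mathbf n\|}$. These schemes differ only in their widths. Each attribute is a bit, has width $n_i$ for a fixed $i$, or has width $\eta\|\mathbf n\|$.*

It remains to turn the score into a team size. A large team might omit some key values and thereby escape the gadgets above. We make every such omission cost more than the whole objective.

**Lemma 17.** *Let $\Sigma$ be a solvable plain scheme with maximum score $\sigma$. Let $K_0$ have $\kappa$ values, and let $2^w=8\kappa$. Then there are sets $\Delta$ and $\Theta$ of $O(1)$ and $|\Sigma|+O(1)$ dependencies, and an integer $\lambda\ge1$, such that*
$$M(\Delta)=2^{3w+1}-\lambda,\qquad M(\Theta)=\kappa\,\bigl(2^{3w+1}-(1-\sigma)\lambda\bigr).$$
*Both sets use $O(1)$ new attributes of width at most $w$ and are computable from $\Sigma$ in polynomial time.*

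*Proof.* The attributes of $\Delta$ are those of a fresh copy of $\Gamma_w$, the bit $\mathit{in}$, and a new bit $e$. Its dependencies are those of $\Gamma_w$ and
$$U_1\to A_1,\qquad \bar A\,\mathit{in}\to e,\qquad \bar A\,e\to\mathit{in},\qquad(\dagger)\ \ e\,\bar P\to U_1 .$$
Since $\bar A$ and $\mathit{in}$ determine a row, $\lambda:=2^{3w+1}-M(\Delta)$ is non-negative.

Suppose that $\lambda=0$. In a largest table, every value of $\bar A$ then occurs with both values of $e$, so $(\dagger)$ implies $\bar P\to U_1$. By Lemma 14, $U_1$ is constant, which contradicts $U_1\to A_1$. On the other hand, extending each row of $T_{2^w-1}$ by $e=\mathit{in}\in\{0,1\}$ gives a table for $\Delta$ with $2(2^w-1)^3$ rows. Therefore
$$1\le\lambda\le6\cdot2^{2w}.$$

Let $\Theta$ consist of the dependencies of $\Sigma$ and modified copies of those of $\Delta$. In these copies, $K_0$ is added to every left-hand side, and $\mathit{out}$ is also added to the left-hand side of $(\dagger)$.

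For the lower bound on $M(\Theta)$, take a solution of $\Sigma$ with score $\sigma$. Over each value of $K_0$ that is not live, place a largest table for $\Delta$. Over each live value, place $T_{2^w}$ with both values of $\mathit{in}$, and let $e$ be the XOR of $\mathit{in}$ and the most significant bit of $A_1$. Fill in the other attributes of $\Sigma$ from the solution.

Over a live value, $\mathit{out}$ determines $\mathit{in}$. So $\mathit{out}$ and $e$ reveal the most significant bit of $A_1$, and the modified $(\dagger)$ holds. All other dependencies hold by construction, and the table has the claimed size.

For the upper bound, take any table satisfying $\Theta$. Each of the $2\kappa$ values of $K$ occurs in at most $2^{3w}$ rows. If one of them is missing, the table falls short of $\kappa 2^{3w+1}$ rows by at least $2^{3w}=8\kappa\cdot2^{2w}>\kappa\lambda$.

Otherwise the table restricts to a solution of $\Sigma$, so at least $(1-\sigma)\kappa$ values of $K_0$ are not live. Over such a value $\mathit{out}$ is constant. The rows over it therefore satisfy $\Delta$, and there are at most $2^{3w+1}-\lambda$ of them. ∎

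**Theorem 18.** *For every maximisation function $F$ there is a constant $c$ with the following property. From $\mathbf n$ one can compute two conjunctions $\Phi_{\mathbf n}$ and $\Psi_{\mathbf n}$ of at most $c$ dependence atoms over $O(\|\mathbf n\|)$ variables. From $\mathbf n$, $M(\Phi_{\mathbf n})$ and $M(\Psi_{\mathbf n})$ one can compute $F(\mathbf n)$. Both computations take time polynomial in $\|\mathbf n\|$.*

*Proof.* Start with Lemma 16. Remove the guarded dependencies one at a time by Lemma 15, and then the Boolean constraints by Lemma 12. The numbers of attributes and constraints remain independent of $\mathbf n$, and the total width remains $O(\|\mathbf n\|)$. Now apply Lemma 17. Then $M(\Delta)$ gives $\lambda\ge1$, so $M(\Theta)$ gives $\sigma=F(\mathbf n)/2^{\eta\|\mathbf n\|}$. ∎

Both maxima are at most $2^{O(\|\mathbf n\|)}$. Binary search finds them with $O(\|\mathbf n\|)$ queries to m-SAT. The queries have length $2^{O(\|\mathbf n\|)}$, or length polynomial in $\|\mathbf n\|$ if $m$ is written in binary.

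**Theorem 19.** *There is a constant $c$ such that the following hold.*

1. *If m-SAT for conjunctions of at most $c$ dependence atoms is in P, then EE = NEE.*
2. *If EE ≠ NEE, then for every $d\ge c$, m-SAT for formulas of depth at most $d$ is neither in P nor NP-hard. In particular, m-SAT parameterised by formula-depth is then not in FPT.*
3. *With $m$ in binary, m-SAT for conjunctions of at most $c$ dependence atoms is not in P.*

*Proof.* Fix a standard enumeration of the nondeterministic machines in which every machine occurs infinitely often. Let $U$ be the set of integers $u=2^i(2n+1)$ such that machine $i$ accepts the positive integer $n$ within $2^u$ steps. Then $U\in\mathrm{NEE}$. Every set in NEE reduces to $U$ by the linear map $n\mapsto2^i(2n+1)$, where $i$ is a sufficiently large index of its machine. The characteristic function of $U$ is a maximisation function. Let $c$ be its constant from Theorem 18.

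Under the hypothesis of the first claim, $U$ is decidable in time $2^{O(u)}$, so EE = NEE. The second claim follows from the first and Theorem 11(2), because EE ≠ NEE implies P ≠ NP. If the third claim failed, then $U$ would be decidable in time $u^{O(1)}$. This would give $\mathrm{EE}\subseteq\mathrm{NEE}\subseteq\mathrm E$, contrary to the time hierarchy theorem. ∎

Finally, we determine exactly when every fixed depth is tractable. Let
$$\mathrm{pad}(\mathbf n)=1^{2^{n_1}}\#\cdots\#1^{2^{n_r}}.$$
Call a language *doubly tally* if it consists of such words, for one fixed $r$. The class $\mathrm P^{\mathrm{NP}}_{\parallel}$ is polynomial time with non-adaptive queries to NP.

**Theorem 20.** *The following are equivalent.*

1. *For every $d$, m-SAT for formulas of depth at most $d$ is in P.*
2. *For every $c$, m-SAT for conjunctions of at most $c$ dependence atoms is in P.*
3. *Every doubly tally language in $\mathrm P^{\mathrm{NP}}_{\parallel}$ is in P.*

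*Proof.* Clearly (1) implies (2). For the other implications, note that for fixed $r$, time $2^{O(\|\mathbf n\|)}$ is the same as time polynomial in $|\mathrm{pad}(\mathbf n)|$.

(2) ⇒ (3). We use the census argument [8]. Consider the queries that the machine for the language asks on $\mathrm{pad}(\mathbf n)$. Give a set $I$ of queries the weight $2|I|+1$ if the machine accepts when exactly the queries in $I$ are answered positively. Otherwise give it the weight $2|I|$.

Let $F(\mathbf n)$ be the largest weight of a set that consists of positive queries. Guessing the set and its certificates shows that $F$ is a maximisation function. The maximum is attained at the set of all positive queries, so the machine accepts if and only if $F(\mathbf n)$ is odd. By Theorem 18 and (2), $F$ is computable in time $2^{O(\|\mathbf n\|)}$.

(3) ⇒ (1). At depth at most $d$ there are finitely many choices of a shape and of the set of non-empty blocks. Fix one, and let $\Phi(\mathbf n)$ be the formula with block sizes $\mathbf n$, if there is one. Consider the words $\mathrm{pad}(\mathbf n,\mu,j)$ for which $\Phi(\mathbf n)$ exists and the $j$-th bit of $\min\{M(\Phi(\mathbf n)),2^\mu\}$ is 1.

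This language is in $\mathrm P^{\mathrm{NP}}_{\parallel}$, since one can query all team sizes up to $2^\mu$. By (3), it is in P. By Lemma 6(1), an instance $(\Phi,1^m)$ is decided by $\mu+1$ such words, with $\mu=\lceil\log m\rceil$, all $n_i\le\mu$ and $j\le\mu+1$. These words have length $O(m)$. ∎

## 5 Conclusion

Once atoms may be large, formula-depth affects the three problems of Mahmood and Meier differently. SAT stays in FPT and MC becomes paraNP-complete. The problem m-SAT is neither in FPT nor W[1]-hard, provided that EE ≠ NEE and FPT ≠ W[1]. By Theorem 10, deriving its intractability from P ≠ NP alone would prove that E = NE implies P = NP.

We have not optimised the constant in Theorem 19, and the least depth at which its conclusion holds remains open. Theorem 20 characterises polynomial time at every fixed depth. We do not know whether the same collapse already gives an fpt-algorithm.

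## A Appendix

### Proof of Theorem 9

Replace each unnegated atom $\mathsf{dep}(X;Y)$ by the equivalent formula
$$\bigvee_{\rho\in\{0,1\}^X}\bigl(X=\rho\wedge\mathsf{dep}(\emptyset;Y)\bigr),$$
where $X=\rho$ is a conjunction of literals. The number of leaves remains bounded in terms of the parameter. Let $\mathsf{dep}(\emptyset;Y_j)$, for $j\in[s]$, be the occurrences of unnegated atoms.

For constants $c_j\in\{0,1\}^{Y_j}$, let $\Phi[\bar c]$ be the classical formula in which the $j$-th occurrence is replaced by $Y_j=c_j$ and negated atoms are read as false. By induction on $\Phi$, a team satisfies $\Phi$ if and only if, for some $\bar c$, all its rows satisfy $\Phi[\bar c]$.

For MC, maintain a partial choice of constants, and read every occurrence without a constant as false. Accept if all rows satisfy the resulting formula. Otherwise pick a row that fails. Any successful extension of the choice must make one of the remaining occurrences true in this row. Branch over these occurrences and copy the constant from the row. The search tree has depth and degree at most $s$.

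For m-SAT, $M(\Phi)$ is the maximum over $\bar c$ of the number of models of $\Phi[\bar c]$. Permuting the values of a block that contains no variable of a literal does not change this maximum. So we may assume that on every block the constants use only the first $\max\{s,2\}$ values. This leaves a number of choices of $\bar c$ that is bounded in terms of the parameter. For each choice, count the models by treating all remaining values of a block as one value with the appropriate multiplicity. ∎

### Proof of Lemma 12

Let $B$ be the set of bits of $\Sigma$, and let $R\subseteq\{0,1\}^B$ be the set of assignments that satisfy all Boolean constraints. Keep the dependencies of $\Sigma$ and add the key attributes $u,v,o_1,o_2,o_3$. Add the following further attributes and dependencies.

- **(B1)** An attribute $e$, with $uv\to e$, $\ ue\to v$ and $ve\to u$.
- **(B2)** For each $b\in B$, attributes $z_b$, $z_{\neg b}$ and $x_b$, with $b\,u\to z_b$, $\ b\,v\to z_{\neg b}$ and $b\,x_b\to z_bz_{\neg b}$.
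- **(B3)** For each $b\in B$ and each literal $\ell\in\{b,\neg b\}$, two fresh quintuples $D_\ell$ and $D'_\ell$. Each satisfies the dependencies of Example 1, and $D_\ell D'_\ell\to b\,z_\ell\,o_1o_2o_3$.
- **(B4)** An attribute $y_\rho$ for each $\rho\in R$. For each literal $\ell$, the dependency $B\,e\,z_\ell\to\{y_\rho:\rho\models\ell\}$.
- **(B5)** The dependency $B\,e\,\{y_\rho:\rho\in R\}\to u$.

The stated bounds are immediate.

Given a solution of $\Sigma$, extend each row by all values of the new key attributes. Put
$$e=u\oplus v,\qquad z_b=b\wedge u,\qquad z_{\neg b}=\neg b\wedge v,\qquad x_b=z_b\vee z_{\neg b}.$$
Put $y_\rho=u$ if the row assigns $\rho$ to $B$, and $y_\rho=0$ otherwise. Then (B1), (B2) and (B5) hold.

The tuple $b\,z_\ell\,o_1o_2o_3$ takes at most 24 values. Inject these into the 25 pairs of rows of the team in Example 1 to satisfy (B3). For (B4), if $\ell$ is true in a row, then $e$ and $z_\ell$ reveal $u$, and hence all $y_\rho$. If $\ell$ is false, then all $y_\rho$ with $\rho\models\ell$ are $0$.

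Conversely, take a solution of the new scheme. Let $\beta$ be a value that $b$ takes. Call $\ell\in\{b,\neg b\}$ *open at $\beta$* if $z_\ell$ is not constant on the rows with $b=\beta$. We establish three facts.

1. *The literals $b$ and $\neg b$ are not both open at $\beta$.* All four values of $uv$ occur with $b=\beta$. If both literals were open, then $z_bz_{\neg b}$ would take four values on these rows. But there it is a function of $x_b$, which has only two values.

2. *No literal is open at both values of its bit.* The pair $b\,z_\ell$ is determined by the old key and $uv$, so each of its values occurs with all eight values of $o_1o_2o_3$. By Example 1 and (B3), there are at most 25 such combinations. Hence $b\,z_\ell$ takes at most three values.

3. *For every row there is a $\rho\in R$ such that every literal true in $\rho$ is open at the row's value of its bit.* Take two rows with the same old key as the given row, one with $uv=00$ and one with $uv=11$. They agree on $B$. By (B1), flipping one of $u,v$ flips $e$, so they also agree on $e$. By (B5) they differ on some $y_\rho$. By (B4) they differ on $z_\ell$ for every $\ell$ that is true in $\rho$.

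By facts 1 and 3, exactly one of $b$ and $\neg b$ is open at each value that $b$ takes. By fact 2, different values have different open literals. So we can complement bit columns in such a way that, in every row, the open literals are exactly the true ones. Fact 3 then says that every row assigns an element of $R$ to $B$. Complementing columns preserves the dependencies, and the key still takes all values. The restriction is therefore a solution of $\Sigma$. ∎

### Proof of Lemma 16

Choose $\eta\ge1$ with $F(\mathbf n)\le2^{\eta\|\mathbf n\|}$ for all $\mathbf n$. Consider finite structures with universe $D$ and unary relations $C_1,\dots,C_r,G$. Let $\mathcal C$ be the class of those for which there is an $\mathbf n$ with
$$|C_i|=2^{n_i}\ \text{ for all } i,\qquad |D|=2^{\eta\|\mathbf n\|},\qquad |G|\le F(\mathbf n).$$
This class is in NP. Take a sentence from Proposition 2, Skolemise it, and replace the functions by their graphs. Then $\mathcal C$ is the class of reducts of the finite models of a relational sentence
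$$\psi=\forall x_1\dots x_k\,\theta\ \wedge\bigwedge_{R\in\mathcal R}\forall x_1\dots x_{\mathrm{ar}(R)-1}\,\exists x_{\mathrm{ar}(R)}\ R(x_1,\dots,x_{\mathrm{ar}(R)}).$$
Here $\theta$ is quantifier-free, $\mathcal R$ is the set of graph symbols, $k\ge2$, and all arities lie in $[k]$. We write equality as a binary symbol $\mathrm{Eq}$ and add the conjunct $\mathrm{Eq}(x_1,x_1)$ to $\theta$. Let $w=\eta\|\mathbf n\|$.

*Modes.* Each row of the scheme is in one of finitely many *modes*. Each mode carries a partial map $\pi$ from $[k]$ to $[k]$.

- Every total map $\pi\colon[k]\to[k]$ is a mode and carries itself.
- Every $R\in\mathcal R$ is a mode and carries the identity on $[\mathrm{ar}(R)-1]$.
- Every $i\in[r]$ is a mode and carries the empty map.

*Attributes.* The key consists of $X_1,\dots,X_k$ of width $w$, attributes $J_i$ of width $n_i$ for $i\in[r]$, the bit $\mathit{in}$, and some mode bits. A fixed surjection maps the values of the mode bits onto the modes.

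The other attributes are $Z_1,\dots,Z_k$ of width $w$, attributes $J'_i$ of width $n_i$, and the following bits: $\mathit{out}$, a bit $b_R$ for every relation symbol $R$, and a bit $t_\alpha$ for every atomic formula $\alpha$ over $x_1,\dots,x_k$.

*Constraints.* Let $g_{ij}$ be a formula over the mode bits which says that the current mode has $\pi(i)=j$.

- **(S1)** $X_1\dots X_k\to t_\alpha$ for all $\alpha$, and $Z_1\dots Z_{\mathrm{ar}(R)}\to b_R$ for all $R$.
- **(S2)** $[g_{ij}]\,X_j\to Z_i$ and $[g_{ij}]\,Z_i\to X_j$ for all $i,j\in[k]$.
- **(S3)** $[\text{the mode is a constant total map}]\ Z_1\to Z_2\dots Z_k$.
- **(S4)** For each $\alpha=R(x_{j_1},\dots,x_{j_p})$, the bits $t_\alpha$ and $b_R$ are equal whenever $g_{1j_1}\wedge\dots\wedge g_{pj_p}$ holds.
- **(S5)** The formula $\theta$ holds with each $\alpha$ replaced by $t_\alpha$. Also $[b_{\mathrm{Eq}}]\,Z_1\to Z_2$.
- **(S6)** For $R\in\mathcal R$, the bit $b_R$ is 1 in mode $R$.
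- **(S7)** For $i\in[r]$, the bit $b_{C_i}$ is 1 in mode $i$. Also $[\text{mode }i]\ Z_1\to J_i$ and $[b_{C_i}]\,J'_i\to Z_1$.
- **(S8)** $\mathit{out}=\mathit{in}\wedge t_{G(x_1)}$.

Only the widths depend on $\mathbf n$.

*From models to solutions.* Take a model of $\psi$ on $\{0,1\}^w$ with $|C_i|=2^{n_i}$ and $|G|=F(\mathbf n)$. Fix bijections $\iota_i\colon\{0,1\}^{n_i}\to C_i$. For each value of the key, define a row as follows.

Put $Z_i=X_{\pi(i)}$ wherever $\pi(i)$ is defined. In mode $R$, choose $Z_{\mathrm{ar}(R)}$ so that $R(Z_1,\dots,Z_{\mathrm{ar}(R)})$ holds. In mode $i$, put $Z_1=\iota_i(J_i)$. Choose the remaining $Z$-values arbitrarily. Put $J'_i=\iota_i^{-1}(Z_1)$ if $Z_1\in C_i$, and choose $J'_i$ arbitrarily otherwise. Let $b_R$ be the truth value of $R(Z_1,\dots,Z_{\mathrm{ar}(R)})$, let $t_\alpha$ be that of $\alpha(X_1,\dots,X_k)$, and define $\mathit{out}$ by (S8).

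All constraints hold. A value of $K_0$ is live exactly if $X_1\in G$, so the score is $F(\mathbf n)/2^w$.

*From solutions to models.* Take any solution. On the rows that satisfy $g_{ij}$, the attribute $X_j$ takes all values. By (S2) there is therefore a permutation $\beta_{ij}$ of $\{0,1\}^w$ with $Z_i=\beta_{ij}(X_j)$ on these rows.

Renaming the values of an attribute that is not a bit preserves solutions and scores. First rename each $X_j$ so that $\beta_{1j}$ is the identity. Then rename each $Z_i$ with $i\ge2$ so that $\beta_{i1}$ is the identity.

In the mode $\pi\equiv1$ we now have $Z_1=\dots=Z_k$, and every value occurs. By (S3), all $Z_i$ are then equal in every mode that is a constant total map. In the mode $\pi\equiv j$ this gives $\beta_{ij}(X_j)=Z_i=Z_1=X_j$. So every $\beta_{ij}$ is the identity.

In the mode $\pi=\mathrm{id}$, the tuple $Z_1\dots Z_k$ takes all values. By (S1), each $b_R$ thus defines a relation $R$ on $\{0,1\}^w$. Every value of $X_1\dots X_k$ occurs in every mode. Hence (S1) and (S4) show that $t_\alpha$ is the truth value of $\alpha(X_1,\dots,X_k)$ in every row.

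By (S5), $\theta$ holds for all tuples. In particular $\mathrm{Eq}$ is reflexive. The guarded dependency in (S5) makes it functional, so it is equality. By (S6), the remaining conjuncts of $\psi$ hold.

In mode $i$, all $2^{n_i}$ values of $J_i$ occur. So the first two parts of (S7) give $|C_i|\ge2^{n_i}$, and the third gives $|C_i|\le2^{n_i}$. The reduct of our model lies in $\mathcal C$, and therefore $|G|\le F(\mathbf n)$. By (S8), the score is $|G|/2^w\le F(\mathbf n)/2^w$. ∎
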